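# Area Plus Time: The Best Accuracy of Score Matching for Spatio-Temporal Hawkes Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Autoregressive weighted score matching (AWSM), completed by survival classification, identifies the intensity of a spatio-temporal point process without integrating it. It has been reported to be about as accurate as maximum likelihood estimation (MLE). We determine how accurate it can be made on a standard Hawkes process, with exponential decay and a Gaussian kernel of bandwidth $\sigma$, observed on a region $S$ for time $T$.

MLE estimates the branching ratio with asymptotic variance of order $1/(|S|T)$. Over all weights allowed by Cao, Zhang and Zhou (2025), with or without survival classification, the smallest variance of AWSM has exact order
$$\frac{1}{|S|+T+\sigma^2\log(1/\sigma)\,|S|T}.$$
If the weights may depend on the entire history, the last term of the denominator becomes $\sigma|S|T$, and the resulting order is sharp up to logarithms. For tight clusters, the information therefore grows like area plus time instead of area times time. With $n$ expected events per trajectory, optimally weighted AWSM loses a factor of order $\sqrt n$ in the worst case.

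## 1 Introduction

Spatio-temporal Hawkes processes describe events that trigger further events nearby, such as earthquakes and crimes (Ogata, 1998; Reinhart, 2018). Their central parameter is the branching ratio, the mean number of events directly triggered by one event. The usual estimator is MLE, which requires the integral of the intensity.

Score matching (Hyvärinen, 2005) avoids this integral and was brought to point processes by Sahani et al. (2016). Cao et al. (2024) showed that a weight vanishing on the boundary is needed, building on Yu et al. (2019) and Liu et al. (2022). Cao, Zhang and Zhou (2025), henceforth CZZ, match one score for the time of the next event and another for its location. They add a survival classifier to recover the probability that a next event occurs. They recommend the distance to the boundary as weight, because it maximizes the denominator of their error bound. How much another weight could gain is left open.

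Existing efficiency theory does not settle this question. Score matching is known to be insensitive to the proportions of separated mixture components (Wenliang and Kanagawa, 2020). The closest lower bound, due to Koehler et al. (2023), treats the unweighted estimator in an exponential family enlarged by a statistic adapted to a sparse cut. Barp et al. (2019) and Kume and Walker (2026) study choices of weight, and Nagai and Yano (2026) characterize when score matching is efficient. A lower bound for the objective of CZZ must handle two further effects: a large weight can compensate for low density, and the temporal and survival terms also see the branching ratio. We show that **these effects leave a polynomial gap to MLE, and we find its size**.

Our contributions are as follows. **(1)** We show that the temporal score and the survival classifier together supply information of order $|S|+T$. **(2)** We find the exact order of the best variance over the weights of CZZ. Their distance weights attain it after one rescaling. **(3)** We find the best variance, up to logarithms, over all history-dependent weights. Here the obstruction comes from old events: their contribution to the intensity is negligible, but they confine its gradient lines. **(4)** We show that adding a classical integration-free equation restores the MLE order.

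## 2 Preliminaries

In this section we fix the model, the objective and the measure of accuracy.

### 2.1 The Hawkes Process

Let $S\subset\mathbb R^2$ be an open square of area $|S|$. We observe $m$ independent trajectories on $(0,T)\times S$, each started from an empty history, with conditional intensity
$$\lambda_\theta(t,s)=\mu+r\sum_{t_n<t}e^{-(t-t_n)}g_\sigma(s-s_n),\qquad \theta=(\mu,r).$$
Here $g_\sigma$ is the $\mathcal N(0,\sigma^2I_2)$ density, wrapped around the torus obtained by identifying opposite sides of $S$. The decay rate and $\sigma$ are known. We choose units so that the decay rate and the true $\mu$ equal $1$, and we also write $r$ for the true branching ratio.

**Assumption 1 (Regime).** The value $r\in(0,1)$ is fixed. Each of $|S|$, $T$ and $1/\sigma$ exceeds a sufficiently large constant depending only on $r$.

This assumption is in force throughout. It imposes no relation among the three quantities.

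**Notation.** Constants $c,C>0$, and those implied by $\asymp$, depend only on $r$. Put $\kappa=1/(1-r)$ and $L=\log(r/(2\pi\sigma^2))\asymp\log(1/\sigma)$. At the true parameter, write
$$\lambda_T=\int_S\lambda\,ds,\qquad \xi=\lambda-1,\qquad \zeta=1/\lambda .$$
Thus $\zeta$ is the probability that an event at $(t,s)$ is a background event (Zhuang et al., 2002).

Unmarked integrals run over $(0,T)\times S$. We set $\langle f,g\rangle=\mathbb E\int fg\lambda$, with norm $\|\cdot\|$. The number of events is $N$, with $t_0=0$ and $t_{N+1}=T$. The counting measure minus $\lambda\,dt\,ds$ is denoted by $M$. Gradients $\nabla$ are spatial, and a prime is a time derivative between events.

We use linear coordinates $(\vartheta_1,\vartheta_2)$ for $\theta$, defined by
$$\lambda_\theta=\lambda+\vartheta_1\lambda+\vartheta_2(\lambda-\kappa).$$
The branching ratio is then $r(1+\vartheta_1+\vartheta_2)$. We write $\partial_j$ for the derivative in $\vartheta_j$ at $0$.

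### 2.2 Weighted Score Matching and Survival Classification

The temporal and spatial scores are $\psi_T=\lambda_{T,\theta}'/\lambda_{T,\theta}-\lambda_{T,\theta}$ and $\psi_S=\nabla\log\lambda_\theta$. Given the first $n-1$ events, let $G_n(t)$ be the probability of no event in $(t_{n-1},t]$, and let $F_n=1-G_n(T)$. The loss of one trajectory is
$$\begin{aligned}q_\theta={}&\sum_{n\le N}\Big[\tfrac12h_T\psi_T^2+(h_T\psi_T)'\Big](t_n)+\sum_{n\le N}\Big[\tfrac12h_S|\psi_S|^2+\operatorname{div}(h_S\psi_S)\Big](t_n,s_n)\\&-\gamma\Big[\sum_{n\le N}\log F_{n,\theta}+\log(1-F_{N+1,\theta})\Big].\end{aligned}$$
A separately parameterized survival classifier does not affect $\hat\theta$, which is the case $\gamma=0$. We also allow $\gamma>0$, where the classifier is the model's exact continuation probability and helps to estimate $\theta$.

**Definition 2 (Weights).** *History weights* are jointly measurable functions of the past and the current point that satisfy, for each past:

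- (A1) $h_T$ belongs to $H_0^1(t_{n-1},T)$ and is positive a.e.;
- (A2) for each $t$, $h_S$ belongs to $H_0^1(S)$ and is positive a.e.

We call $h_S$ a *location weight* if it depends on $s$ alone.

CZZ use location weights together with temporal weights $h_T(t_{n-1},t)$. Their recommended pair is $d_T=\min(t-t_{n-1},T-t)$ and $d_S=\operatorname{dist}(s,\partial S)$.

### 2.3 Asymptotic Variance

We view the estimator as the solution of martingale estimating equations; see Godambe (1960) and, for Hawkes processes, Davis and Kresin (2026). Put $w_j=-\partial_j\psi_T$, and on $(t_{n-1},t_n]$ define
$$H_j^0=\frac{(h_T\lambda_Tw_j)'}{\lambda_T}+\frac{\gamma\,\partial_jF_n}{F_nG_n(t)},\qquad W=\zeta\operatorname{div}(h_S\lambda\nabla\zeta),\qquad H=\begin{pmatrix}H_1^0\\H_2^0+\kappa W\end{pmatrix}.$$
We consider only weights with $\|H_1\|,\|H_2\|<\infty$.

**Lemma 3.** At the true parameter, $-\partial_jq_\theta=\int H_j\,dM$. The covariance of this gradient and the Hessian of the population loss are
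$$B_{jk}=\langle H_j,H_k\rangle,\qquad A_{jk}=\mathbb E\int H_j\,\partial_k\lambda .$$

By Section 5.1 of CZZ, under the usual regularity conditions $\sqrt m(\hat r-r)$ is asymptotically normal with variance
$$V(h_T,h_S,\gamma)=r^2\,\mathbf 1^\top A^{-1}BA^{-\top}\mathbf 1.\tag{1}$$
We set $V=\infty$ if $A$ is singular. Formula (1) applies to any pair of martingale estimating equations and is unchanged when either equation is rescaled. For the weights used in our upper bounds, the loss and its parameter derivatives are locally bounded by polynomials in $N$, so the required moments are finite.

## 3 Limits of Score Matching for Hawkes Processes

We first separate the temporal and spatial contributions, and then optimize the spatial weight.

### 3.1 The Temporal Score and Survival Classification

Define the *spatial information* of a weight by
$$I(h_S)=\frac{\mathcal E(h_S)^2}{\|W\|^2},\qquad \mathcal E(h_S)=\mathbb E\int h_S\lambda|\nabla\zeta|^2=-\langle W,\zeta\rangle .$$

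**Proposition 4.** For all history weights and all $\gamma\ge0$,
$$V(h_T,h_S,\gamma)\ge\frac{c}{|S|+T+I(h_S)},\qquad \inf_{\alpha>0}V(d_T,\alpha h_S,0)\le\frac{C}{|S|+T+I(h_S)}.$$

The direction $\vartheta_2$ trades background events for triggered events at a fixed long-run rate. The event times reveal this trade in two ways. The initial rise of the total rate contributes $|S|$, and its later fluctuations contribute a constant per unit time, however large the region is.

The proof of the lower bound uses only that $H^0$ does not depend on $s$. It therefore remains true if the temporal and survival terms are replaced by the exact likelihood of the event times.

### 3.2 Failure of Location Weights

**Theorem 5.** Over location weights, $\sup I(h_S)\asymp I(d_S)\asymp\sigma^2|S|T\min(T,L)$. Consequently,
$$V_{\rm loc}:=\inf_{h_T,\ \gamma\ge0,\ \text{location weights }h_S}V(h_T,h_S,\gamma)\ \asymp\ \frac1{|S|+T+\sigma^2\log(1/\sigma)\,|S|T}.$$
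This order is attained by $(d_T,\alpha d_S,0)$ for a suitable $\alpha>0$.

The proof gives
$$I(h_S)\le C\,\mathbb E\sum_{n\le N}\big[\zeta(1-\zeta)\big]^2(t_n,s_n).$$
So the spatial information is limited by the number of events whose origin is ambiguous. Events that are clearly background or clearly triggered add almost nothing to this bound, although the likelihood learns the branching ratio by counting them.

**Remark 6.** The rescaling is necessary. If $|S|$, $T$ and $\alpha$ are fixed, then $V(d_T,\alpha d_S,0)\ge c/(\sigma^2|S|T^2)$ for all sufficiently small $\sigma$. The variance of the recommended estimator thus diverges as the clusters become easier to see.

### 3.3 Failure of History Weights

A weight that knows the past can be made exponentially large in the tail of each recent Gaussian bump. This improves the spatial information polynomially, but it does not close the gap.

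**Theorem 7.** Over history weights,
$$c\,\sigma|S|T\le\sup I(h_S)\le C(\log T)^{22}\big(|S|+\sigma|S|T\big).$$
Consequently, the infimum $V_{\rm hist}$ of $V$ over all history weights and all $\gamma\ge0$ satisfies
$$\frac{c\,(\log T)^{-22}}{|S|+T+\sigma|S|T}\le V_{\rm hist}\le\frac{C}{|S|+T+\sigma|S|T}.$$

The weights here may be chosen with knowledge of the true parameter.

To see where $\sigma$ comes from, note that the field $h_S\lambda\nabla\zeta$ always points down the gradient of the intensity. A recent cluster can therefore be compared only with the background in its own basin of attraction. Old events confine this basin. On a long record, a typical point lies within distance $\sqrt\sigma$ of an event of age $1/\sigma$. That event contributes only about $e^{-1/\sigma}$ to the intensity, yet it dominates the Gaussian tail of any recent event much farther away than $\sqrt\sigma$. Each basin thus has area about $\sigma$. The main step of the proof, Lemma 11, shows that gradient lines rarely travel much farther than this scale.

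## 4 Comparison with Maximum Likelihood and a Remedy

The likelihood has information of order area times time. So does an integration-free estimator based on the identity of Stoyan and Grabarnik (1991), which Kresin and Schoenberg (2023) have also used for estimation.

**Proposition 8.** The asymptotic variance of the MLE of $r$ is $V_{\rm MLE}\asymp1/(|S|T)$. The variance (1) has the same order for the following equations, summed over trajectories:
$$\theta\cdot\nabla_\theta\,q_\theta^{T}=0,\qquad \sum_{n\le N}\frac1{\lambda_\theta(t_n,s_n)}-|S|T=0 .$$
Here $q^T_\theta$ is the temporal term of $q_\theta$ with weight $d_T$.

Dividing the bounds in Theorems 5 and 7 by $V_{\rm MLE}$ gives the following.

**Corollary 9.** We have
$$\frac{V_{\rm loc}}{V_{\rm MLE}}\asymp\min\Big\{|S|,\ T,\ \frac1{\sigma^2\log(1/\sigma)}\Big\}.$$
Up to constants and a factor $(\log T)^{22}$, the ratio $V_{\rm hist}/V_{\rm MLE}$ equals $\min\{|S|,T,1/\sigma\}$.

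Let $n=|S|T\asymp\mathbb EN$. Both ratios are always $O(\sqrt n)$. If $|S|=T$ and $\sigma\le n^{-1/2}$, the first has order $\sqrt n$ and the second is at least $c\sqrt n/(\log n)^{22}$.

## 5 Conclusions

On this Hawkes model, no weight in the class of CZZ improves on their rescaled distance weights by more than a constant, and survival classification does not change the order. History weights improve the dependence on the bandwidth from about $\sigma^2$ to about $\sigma$. The worst-case loss remains the square root of the number of events, up to logarithms. Proposition 8 shows that this loss can be avoided without integrating the intensity.

Our results concern the many-trajectory limit, scalar weights and a known kernel shape. They do not cover matrix-valued weights or joint estimation of the shape. We have not optimized the constants or the logarithmic power in Theorem 7.

## Appendix A. Proof of Results in Section 2

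### A.1 Proof of Lemma 3

By integration by parts given the past, each score term has population loss $\frac12\mathbb E\sum_n h|\psi_\theta-\psi|^2$ up to a constant. Its Hessian is $\mathbb E\sum_n h\,\partial_j\psi\cdot\partial_k\psi$. Put $D_j=\partial_j\lambda_T$, so that $w_j=D_j-(D_j/\lambda_T)'$.

*Temporal term.* Let $f=h_T\lambda_Tw_j$. The negative gradient is $\sum_{n\le N}(f'/\lambda_T-f)(t_n)$. Since $f$ vanishes just after each $t_{n-1}$ and at $T$, we have $\sum_{n\le N}f(t_n)=\int_0^Tf'\,dt$. The negative gradient is therefore $\int(f'/\lambda_T)\,dM$. The Hessian formula follows from
$$\int_{t_{n-1}}^TG_nf'\,\frac{D_k}{\lambda_T}\,dt=\int_{t_{n-1}}^TG_nfw_k\,dt .$$

*Spatial term.* We have $\partial_1\psi_S=0$ and $\partial_2\psi_S=-\kappa\nabla\zeta$. The negative derivative in $\vartheta_2$ is $\kappa\sum_nW(t_n,s_n)$. This equals $\kappa\int W\,dM$, because $\int_S\lambda W\,ds=0$. Also, $\mathbb E\int\kappa W(\lambda-\kappa)=\kappa^2\mathcal E(h_S)$, which is the Hessian entry.

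*Survival term.* The integral of $1/G_n$ against $M$ over $(t_{n-1},t_n]\times S$ equals $1$ if $n\le N$, and $-F_n/(1-F_n)$ if $n=N+1$. This gives the gradient. Since $\partial_kF_n=(1-F_n)\int_{t_{n-1}}^TD_k\,dt$, step $n$ contributes $\gamma\,\partial_jF_n\partial_kF_n/(F_n(1-F_n))$ to $A_{jk}$. This is the expected Hessian of the cross-entropy.

The formula for $B$ is the martingale isometry. ∎

### A.2 Estimates for the Process

We use the cluster representation of Hawkes and Oakes (1974). Immigrants form a unit-rate Poisson process. Each event independently has a Poisson$(r)$ number of children, with Exp$(1)$ delays and displacements of density $g_\sigma$. The total size $\nu$ of a cluster has a finite exponential moment. Also $1\le\mathbb E\lambda(t,s)\le\kappa$.

Fix $t$ and extend the past events periodically to $\mathbb R^2$. Index all these copies by $i$, and put
$$z_i(s)=t-t_i+\frac{|s-s_i|^2}{2\sigma^2},\qquad x_i=e^{L-z_i},\qquad\text{so that }\ \xi=\sum_ix_i .$$

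**Lemma 10.**

(a) For $f\ge0$, $\ \mathbb E\sum_if(z_i(s))\le2\pi\kappa\sigma^2\int_0^\infty\min(z,t)f(z)\,dz$.

(b) For $b>0$ and a disc $\mathcal D$ of radius $\rho$, $\ \mathbb E\sup_{\mathcal D}\sum_ie^{-bz_i}\le C\min(t,1/b)(\rho^2+\sigma^2/b)$.

(c) For $0\le f\le1$, the $k$th cumulant of $\sum_nf(t_n,s_n)$ lies between $0$ and $\mathbb E\nu^k\int f$.

(d) For $\mathcal C\subset(0,T)\times S$, the count $N(\mathcal C)$ satisfies $\mathbb Ee^{cN(\mathcal C)}\le e^{C|\mathcal C|}$ and $\mathbb P(N(\mathcal C)=0)\ge e^{-\kappa|\mathcal C|}$.

*Proof.* The copies have mean density at most $\kappa$ on $(0,t)\times\mathbb R^2$. Integrating gives (a). It also gives (b), after each summand is replaced by its supremum over $\mathcal D$.

The cumulant in (c) is the integral, over the immigrant's position, of the $k$th moment of the sum of $f$ over its cluster. Bound $k-1$ factors by $\nu$, and integrate the remaining factor to obtain at most $\nu\int f$.

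Summing the cumulant series gives the first part of (d). For the second, the number of clusters meeting $\mathcal C$ is Poisson with mean at most $\kappa|\mathcal C|$. ∎

## Appendix B. Proof of Results in Section 3

### B.1 Proof of Proposition 4

**Moments.** We have $D_1=\lambda_T$ and $D_2=\lambda_T-\kappa|S|$. Since $dD_2=-\kappa^{-1}D_2\,dt+r\,M(dt\times S)$,
$$D_2(t)=-r\kappa|S|e^{-t/\kappa}+Z(t),\qquad Z(t)=r\int_0^te^{-(t-u)/\kappa}M(du\times S).\tag{2}$$
The isometry gives $\mathbb EZ^2\le C|S|$ for all $t$, and $\mathbb EZ^2\ge c|S|$ for $t\ge1$. Since $Z=\lambda_T-\mathbb E\lambda_T$, Lemma 10(c) gives $\mathbb EZ^4\le C|S|^2$. Writing $e_j^2=\int_0^T\mathbb ED_j^2\,dt$, we obtain
$$e_1^2\asymp|S|^2T,\qquad e_2^2\asymp|S|(|S|+T),\qquad\|D_j\|^2\le C|S|e_j^2.\tag{3}$$
The last bound uses $\mathbb ED_j^2\lambda_T\le(\mathbb ED_j^4\,\mathbb E\lambda_T^2)^{1/2}$.

**Lower bound.** Write $\Psi=r\mathbf 1^\top A^{-1}H=\Psi^0(t)+bW$, with $b$ a constant. Since $\int_S\lambda W\,ds=0$, we have $V=\|\Psi^0\|^2+b^2\|W\|^2$. The formula for $A$ gives
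$$r=\mathbb E\int\Psi\,\partial_2\lambda=\mathbb E\int_0^T\Psi^0D_2\,dt+\kappa b\,\mathcal E(h_S).$$
By Cauchy–Schwarz and $\lambda_T\ge|S|$,
$$r^2\le V\big(e_2^2/|S|+\kappa^2I(h_S)\big).$$
Now apply (3).

**The temporal term with weight $d_T$.** Take $\gamma=0$. Let $\tau=t-t_{n-1}$ and $p=1-|S|/\lambda_T\in[0,1]$. Then
$$\lambda_T'=-p\lambda_T,\qquad p'=-p(1-p),\qquad w_1=D_1,\qquad w_2=D_2+\kappa p(1-p).$$
In particular $|w_j|+|w_j'|\le C\lambda_T$. From $H_j^0=d_T'w_j+d_T(w_j'-pw_j)$ we get
$$|H_j^0-D_j|\le C(1+\lambda_T\tau)+C\lambda_T\mathbf 1\{\tau>T-t\}.$$

Since $\lambda_T$ is nonincreasing between events, $\lambda_T\tau\le-\log G_n(t)$. Hence
$$\|1+\lambda_T\tau\|^2\le(\mathbb EN+1)\int_0^\infty(1+x)^2e^{-x}dx\le C|S|T .$$
Next, $\mathbb P(\tau>u)\le e^{-|S|u}$. By Hölder's inequality,
$$\|\lambda_T\mathbf 1\{\tau>T-t\}\|^2\le\int_0^T(\mathbb E\lambda_T^4)^{3/4}e^{-|S|(T-t)/4}dt\le C|S|^2 .$$
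Together these give $\|H_j^0-D_j\|\le Ce_2$.

Let $A^0,B^0$ be the matrices of the temporal term alone. By the last bound and (2),
$$\Big|A^0_{jk}-\mathbb E\int_0^TD_jD_k\,dt\Big|\le\frac{Ce_2e_k}{\sqrt{|S|}},\qquad\Big|\mathbb E\int_0^TD_1D_2\,dt\Big|\le e_2^2+C|S|^2\le Ce_2^2.$$
Moreover, $e_2/e_1\le C(1/|S|+1/T)^{1/2}$. Under Assumption 1, the matrix $(A^0_{jk}/(e_je_k))$ is therefore within $1/2$ of the identity in operator norm. In particular,
$$A^0_{11}\ge e_1^2/2,\qquad |A^0_{12}|/A^0_{11}\le e_2/e_1,\qquad B^0_{jj}\le C|S|e_j^2.\tag{4}$$

**Upper bound.** As $\alpha\to0$, $V(d_T,\alpha h_S,0)$ tends to the variance for the temporal term alone. By the preceding estimates, this is at most $C|S|/e_2^2\le C/(|S|+T)$.

As $\alpha\to\infty$, divide the second estimating equation by $\alpha\kappa$. The integrands tend to $(H_1^0,W)$, with matrix
$$\begin{pmatrix}A^0_{11}&A^0_{12}\\0&\kappa\mathcal E(h_S)\end{pmatrix}.$$
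By (4), the limiting variance is at most $C/(|S|T)+C/I(h_S)$. This is at most $C/I(h_S)$, because $I(h_S)\le\|\zeta\|^2\le|S|T$. The smaller of the two limits proves the claim. ∎

### B.2 Proof of Theorem 5

Put $L_t=\min(t,L)$ and $\bar L=\int_0^TL_t\,dt\asymp T\min(T,L)$. Lemma 10(a) and the inequality $e^y/(1+e^y)^2\le e^{-|y|}$ give, for $K\ge1$ and $k\in\{0,1,2\}$,
$$\mathbb E\sum_i(1+z_i)^k\frac{Kx_i}{(1+Kx_i)^2}\le C(1+\log K)^{k+1}\sigma^2L^kL_t.\tag{5}$$
Differentiating the Gaussians and using Cauchy–Schwarz gives
$$|\nabla\xi|^2\le2\sigma^{-2}\xi\sum_ix_iz_i,\qquad|\Delta\xi|\le2\sigma^{-2}\sum_ix_i(1+z_i).\tag{6}$$

**A pointwise lower bound.** We claim that for every $(t,s)$,
$$\mathbb E\big[\lambda|\nabla\zeta|^2\big]=\mathbb E\big[\zeta^3|\nabla\xi|^2\big]\ge cLL_t.\tag{7}$$
Let $\mathcal C$ consist of the past space-time points with age at most $L/2$ and with $z\in[L,L+1]$. Its volume is $2\pi\sigma^2\min(t,L/2)\le1$. Childless immigrants form a Poisson process of rate $e^{-r}$, independent of all other clusters. With probability at least $c\sigma^2L_t$, exactly one of them lies in $\mathcal C$.

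Condition on this event and write $\xi=\xi_1+\xi_0$, where $\xi_1$ is the contribution of that immigrant. Its nearest copy has $x_i\in[e^{-1},1]$ and squared distance at least $\sigma^2L$ from $s$. Its other copies are at distance at least $1/2$. Hence $\xi_1\le2$ and $|\nabla\xi_1|^2\ge cL/\sigma^2$.

By symmetry, $\nabla\xi_1$ has mean zero, and it is independent of the field $\xi_0$. Given that field, the mean of $|\nabla\xi|^2$ is therefore at least $cL/\sigma^2$. Markov's inequality gives $\xi_0(t,s)\le2\kappa$ with probability at least $1/2$, and then $\zeta\ge c$. This proves (7).

**Upper bound on $I$.** Let $\eta=\zeta-\zeta^{K+1}$. Bernoulli's inequality gives $(K+1)\xi\zeta^{K+3}\le54(1+K\xi)^{-2}$. With (5), (6) and $\xi\ge x_i$, this yields
$$\mathbb E\big[(K+1)\zeta^{K+3}|\nabla\xi|^2\big]\le CK^{-1}(1+\log K)^2LL_t .$$
Fix $K$, depending only on $r$, so that this is at most half the right side of (7). A location weight is deterministic, so we can multiply the pointwise inequalities by it and integrate:
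$$-\langle W,\eta\rangle=\mathbb E\int h_S\zeta^3|\nabla\xi|^2\big(1-(K+1)\zeta^K\big)\ge\tfrac12\mathcal E(h_S).$$
Thus $I(h_S)\le4\|\eta\|^2\le4K^2\|\zeta(1-\zeta)\|^2$. Finally,
$$\lambda\zeta^2(1-\zeta)^2=\xi^2\zeta^3\le\sum_i\frac{x_i}{(1+x_i)^2},$$
so (5) gives $I(h_S)\le C\sigma^2|S|\bar L$.

**Lower bound on $I(d_S)$.** By (7), $\mathcal E(d_S)\ge cL\bar L|S|^{3/2}$. We have $\lambda W=-\operatorname{div}(d_S\nabla\log\lambda)$, $d_S^2\le|S|$ and $|\nabla d_S|\le1$. By (6) and Cauchy–Schwarz,
$$\lambda W^2\le C|S|\sigma^{-4}\sum_i(1+z_i)^2\frac{x_i}{(1+x_i)^2}.$$
Then (5) gives $\|W\|^2\le C\sigma^{-2}L^2\bar L|S|^2$, so $I(d_S)\ge c\sigma^2|S|\bar L$.

Proposition 4 now gives the order of $V_{\rm loc}$. We may replace $\min(T,L)$ by $L$ there, because $T<L$ implies $\sigma^2L|S|T\le C|S|$. ∎

**Proof of Remark 6.** The matrix $A^0$ does not depend on $\sigma$, whereas $\mathcal E=\mathcal E(\alpha d_S)\to\infty$ by (7). The coefficient $b$ in B.1 is
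$$b=\frac{\kappa r(A^0_{11}-A^0_{12})}{\det A^0+\kappa^2A^0_{11}\mathcal E}.$$
By (4), $b\mathcal E\ge c$ for small $\sigma$. Hence $V\ge b^2\|W\|^2=(b\mathcal E)^2/I(d_S)\ge c/(\sigma^2|S|T^2)$. ∎

### B.3 Proof of Theorem 7

Fix $t$, and put $U=\min(t,1/\sigma)$ and $\Lambda=\log U$. The *ascent orbit* of a point is its forward orbit under $\dot s=\nabla\xi(t,s)$.

**Lemma 11.** There is $U_0=U_0(r)$ such that the following holds when $U\ge U_0$. With probability at least $1-C\Lambda^{20}/U$, the ascent orbit of a given point $s_0$ stays within distance $\lceil\Lambda^{10}\rceil U^{-1/2}$ of $s_0$.

The proof treats $\log\xi$ as a smoothed power diagram (Aurenhammer, 1987). It bounds the displacement along an orbit by the height gained, in the spirit of Kurdyka (1998).

*Proof.* Rescale by $y=\sqrt U(s-s_0)$, and let $y_i$ be the rescaled copies. Put $\beta=1/(U\sigma^2)$, so that $\beta\ge U$ and $\min(t,\beta)=U$. Define
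$$a_i(y)=\frac{z_i}\beta=\frac{t-t_i}\beta+\frac{|y-y_i|^2}2,\qquad v=\frac1\beta\log\sum_ie^{-\beta a_i},\qquad\pi_i=e^{-\beta(a_i+v)} .$$
The $\pi_i$ sum to one, and $\nabla v=\sum_i\pi_i(y_i-y)$. The orbit is a gradient line of $v$ starting at $0$. Let $R=\lceil\Lambda^{10}\rceil$.

*Step 1: a good event.* Consider three conditions.

- (G1) Some $i$ has $t-t_i\le U$ and $|y_i|^2\le\Lambda$.
- (G2) $\sum_ie^{-a_i(y)/2}\le U$ for all $|y|\le R$.
- (G3) For each $k\in\mathbb Z^2$ with $|k|\le R+1$, at most $C\Lambda^2$ indices have $t-t_i\le3\beta\Lambda$ and $|y_i-k|\le3\sqrt\Lambda$.

Considering immigrants alone, (G1) fails with probability at most $U^{-\pi}$. By Lemma 10(b) and Markov's inequality, (G2) fails with probability at most $CR^2/U$. Each cylinder in (G3) embeds in the torus and has space-time volume at most $27\pi\Lambda^2$. By Lemma 10(d), (G3) fails with probability at most $CR^2e^{-\Lambda^2}$. Assume from now on that all three hold.

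*Step 2: only nearly minimal indices matter.* By (G1), $v\ge-\Lambda$ along the orbit. Let $y$ be a point of the orbit with $|y|\le R$, and let $a_*=\min_ia_i(y)$. By (G2),
$$e^{-\beta\Lambda}\le e^{\beta v(y)}\le Ue^{-(\beta-1/2)a_*}.$$
Thus $a_*\le2\Lambda$ and $v(y)\le1$.

Put $\varepsilon=U^{-1/2}$ and $\mathcal A(y)=\{i:a_i(y)\le a_*+\varepsilon\}$. Using (G2) again, for large $U$,
$$\sum_{i\notin\mathcal A(y)}\pi_i(1+|y_i-y|)\le e^{-(\beta-1)\varepsilon}e^{a_*}\sum_ie^{-a_i}(1+\sqrt{2a_i})\le CU^3e^{-(\beta-1)\varepsilon}\le\varepsilon.\tag{8}$$

*Step 3: points of small gradient form small groups.* Let $y,\tilde y$ be two such points with $\mathcal A(y)=\mathcal A(\tilde y)=\mathcal A$. Put $d=\tilde y-y$ and suppose $|d|\le2$.

For $i,j\in\mathcal A$, the function $a_i-a_j$ is affine with gradient $y_j-y_i$. Its absolute value is at most $\varepsilon$ at both points, so $|(y_i-y_j)\cdot d|\le2\varepsilon$. Fix $j\in\mathcal A$. Since $|y_j-y|\le\sqrt{6\Lambda}$, (8) gives
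$$\nabla v(y)\cdot d=(y_j-y)\cdot d+O(\varepsilon\Lambda).$$
The same holds at $\tilde y$. Subtracting,
$$|d|^2=(\nabla v(y)-\nabla v(\tilde y))\cdot d+O(\varepsilon\Lambda).\tag{9}$$

Let $\delta=c_1\Lambda^{-8}$, with $c_1$ chosen below, and call a point *slow* if $|\nabla v|\le\delta$ there. If $y$ and $\tilde y$ are slow and $U$ is large, then (9) gives $|d|\le3\delta$.

*Step 4: each unit of displacement gains height.* Take an arc of the orbit inside $\{|y|\le R\}$ that ends when it first reaches distance $1$ from its starting point. Every index in any $\mathcal A(y)$ along this arc has $a_i(y)\le3\Lambda$. By (G3), at most $C\Lambda^2$ indices occur.

The set $\mathcal A(y)$ is determined by the signs of the affine functions $a_i-a_j-\varepsilon$ over pairs of these indices. Since $k$ affine functions on the plane have $O(k^2)$ sign patterns, at most $C\Lambda^8$ different sets occur.

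By Step 3, the slow points of the arc are covered by $C\Lambda^8$ sets of diameter at most $3\delta$. Choose $c_1$ so that these diameters sum to at most $1/2$. The distance from the starting point is $1$-Lipschitz and maps the arc onto $[0,1]$. Hence the rest of the arc has length at least $1/2$, and $v$ gains at least $\delta/2$ along it.

An orbit reaching $|y|=R$ would contain $R$ consecutive such arcs. It would gain at least $R\delta/2\ge c_1\Lambda^2/2$. For large $U$, this contradicts $-\Lambda\le v\le1$. ∎

**Upper bound on $I$.** Assumption 1 lets us take $1/\sigma\ge U_0$. For $t\ge U_0$, let
$$Q_t=\{s:\min_iz_i(s)<\Lambda\},$$
and let $\mathcal B_t\supset Q_t$ be the open set of points on the torus whose ascent orbit meets $Q_t$. For $t<U_0$, let both sets be the whole torus.

Suppose first that $h_S\ge0$ is smooth and compactly supported in $S$. The flow of $h_S\lambda\nabla\zeta$ moves points backward along ascent orbits. It maps $\mathcal B_t$ into itself, and so cannot increase its area. By Liouville's formula,
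$$\int_{\mathcal B_t}\lambda W\,ds=\int_{\mathcal B_t}\operatorname{div}(h_S\lambda\nabla\zeta)\,ds\le0 .$$
For each fixed past, this extends by density to every nonnegative $h_S\in H_0^1(S)$.

Since $\int_S\lambda W\,ds=0$, we obtain $\mathcal E(h_S)\le\langle W,\mathbf 1_{\mathcal B_t^c}-\zeta\rangle$. Therefore
$$I(h_S)\le\|\mathbf 1_{\mathcal B_t^c}-\zeta\|^2\le\mathbb E\int\big(\mathbf 1_{\mathcal B_t}+\xi\mathbf 1_{Q_t^c}\big).\tag{10}$$

Times $t<U_0$ contribute at most $U_0|S|$. For $t\ge U_0$, Lemma 10(a) gives
$$\mathbb E\big[\xi\mathbf 1_{Q_t^c}\big]\le C\int_\Lambda^\infty ze^{-z}dz\le C\Lambda/U .$$
Every point of $Q_t$ lies within $\sigma\sqrt{2\Lambda}\le U^{-1/2}$ of a copy of age less than $\Lambda$. On the event in Lemma 11, $s_0\in\mathcal B_t$ thus requires such a copy within $C\Lambda^{10}U^{-1/2}$ of $s_0$. A first-moment bound gives $\mathbb P(s_0\in\mathcal B_t)\le C\Lambda^{21}/U$.

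Insert these estimates in (10), and use $\Lambda\le\log T$ and $1/U\le1/t+\sigma$. This gives $I(h_S)\le C(\log T)^{22}(|S|+\sigma|S|T)$.

**A weight with $I\ge c\sigma|S|T$.** Let $\mathcal D_j$ be the disc of radius $\sqrt\sigma$ around event $j$. Call $j$ *exposed* at time $t$ if its age is at most $1$, $\mathcal D_j\subset S$, and
$$\sum_{i\ne j}e^{-z_i/2}\le e^{-1/\sigma}\quad\text{on }\mathcal D_j.\tag{11}$$
On such a disc, $z_j\le1+1/(2\sigma)$ and all other $z_i\ge2/\sigma$. In particular, the discs of exposed events are disjoint.

We first count exposed events. Fix $t\ge1$ and a disc of radius $\sqrt\sigma$. By Lemma 10(d), with probability at least $e^{-64\pi\kappa}$ no event of age at most $4/\sigma$ lies within $4\sqrt\sigma$ of its centre. In that case all $z_i\ge4/\sigma$ on the disc. By Lemma 10(b), $\sum_ie^{-\sigma z_i/2}\le1/\sigma$ on the disc, except with probability $C\sigma$. So with probability at least $c$,
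$$\sum_ie^{-z_i/2}\le\sigma^{-1}e^{2-2/\sigma}\quad\text{on the disc.}$$

On this event, a childless immigrant inserted at the centre satisfies (11), since its other copies contribute at most $Ce^{-1/(16\sigma^2)}$. The Mecke formula expresses a mean sum over Poisson points as an integral over one inserted point (Last and Penrose, 2017, Theorem 4.1). It gives
$$\mathcal N:=\int_0^T\mathbb E\,\#\{\text{events exposed at }t\}\,dt\ge c|S|T .$$

On each exposed disc, with $\rho=|s-s_j|$, set
$$h_S=\chi\,\frac\lambda\xi,\qquad\chi=\min(1,\sigma^2/\rho^2)-\sigma,$$
and set $h_S=0$ elsewhere. This weight is Lipschitz, and $\lambda W=-\operatorname{div}(\chi\nabla\log\xi)$.

On the disc, $\xi=x_j(1+\omega)$ with $\omega=\sum_{i\ne j}e^{z_j-z_i}$. Each exponent is affine, with gradient of norm at most $\sqrt{8z_i}/\sigma$. By (11), $\omega$ and its first two derivatives are bounded by $C\sigma^{-2}e^{-1/(2\sigma)}\le1$. Since $|\nabla\chi|\le2/\sigma$,
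$$\lambda W=\sigma^{-2}\operatorname{div}\big(\chi\,(s-s_j)\big)+O(1/\sigma)=2\sigma^{-2}\mathbf 1\{\rho<\sigma\}+O(1/\sigma).$$
We have $\lambda\ge c\sigma^{-2}$ for $\rho<\sigma$, and $\lambda\ge1$ everywhere. Hence $\int_{\mathcal D_j}\lambda W^2\,ds\le C/\sigma$.

The annulus $\{L\le z_j\le L+1\}$ lies in $\mathcal D_j$ and has area $2\pi\sigma^2$. On it, $\xi\asymp1$, $\chi\asymp1/L$ and $|\nabla\log\xi|^2\asymp L/\sigma^2$. Thus
$$\int_{\mathcal D_j}h_S\lambda|\nabla\zeta|^2ds=\int_{\mathcal D_j}\chi\,\xi\zeta^2|\nabla\log\xi|^2ds\ge c .$$
It follows that $I(h_S)\ge(c\mathcal N)^2/(C\mathcal N/\sigma)\ge c\sigma|S|T$. Adding a small multiple of $d_S$ makes the weight positive and changes $I$ arbitrarily little.

The bounds on $V_{\rm hist}$ now follow from Proposition 4. ∎

## Appendix C. Proof of Results in Section 4

**Proof of Proposition 8.** Put $\epsilon=\mathbb E\int(1-\zeta)$. Since $1-\zeta\le\sqrt\xi\le\sum_i\sqrt{x_i}$, Lemma 10(a) gives $\epsilon\le C\sigma|S|T$. By (2), $\mathbb E\int\xi\asymp|S|T$.

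The Fisher information for $(\mu,\log r)$ is the Gram matrix of $(\zeta,1-\zeta)$, namely
$$\begin{pmatrix}|S|T-\epsilon&\epsilon\\ \epsilon&\mathbb E\int\xi-\epsilon\end{pmatrix}.$$
Both eigenvalues have order $|S|T$, so $V_{\rm MLE}\asymp1/(|S|T)$.

Up to sign, the two integration-free equations have integrands $H_1^0$ and $\zeta$. Divide them by $A^0_{11}$ and $|S|T$, respectively. By (3) and (4), both then have squared norm at most $C/(|S|T)$. Their matrix $A$ becomes
$$\begin{pmatrix}1&O(e_2/e_1)\\1&1-\kappa+O(\sigma)\end{pmatrix},$$
whose inverse is bounded under Assumption 1. So (1) is at most $C/(|S|T)$. The reverse bound is the Cramér–Rao inequality for estimating equations. ∎
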